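\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ring}{\mathcal{R}}
\newcommand{\push}[1]{\xrightarrow{\,#1\,}}

\title{Undecidability of Continuous-Time Multi-Agent Path Finding\\ for Large Agents on the Unit Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-Agent Path Finding for Large Agents (LA-MAPF), disks travel along the edges of a graph drawn in the plane and may touch but not overlap. Zhang, Kamiyama and Yoshiwatari showed that solvability is PSPACE-complete when the agents move one at a time. We consider the continuous-time rule, under which agents move simultaneously at unit speed and may wait at vertices for any real amount of time. For every fixed integer diameter $D\ge2$, we prove that solvability is undecidable on subgraphs of the four-connected unit grid, where every move lasts exactly one time unit. For $D\ge3$, this holds on induced subgraphs. The graphs need not be connected, and the number of agents is part of the input. In contrast, the problem is solvable in polynomial time for $D=1$, and it is in PSPACE if the disks are replaced by axis-parallel squares of integer side.
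\end{abstract}

\section{Introduction}

In Multi-Agent Path Finding (MAPF), each of several agents on a graph has to reach its own goal vertex while avoiding the others. The classical model treats agents as points and time as discrete. MAPF for Large Agents (LA-MAPF)~\cite{Li19} drops the first assumption: the graph is drawn in the plane and the agents have bodies, usually disks. The continuous-time model of Andreychuk et al.~\cite{Andreychuk22}, known as $\mathrm{MAPF}_R$, drops the second as well. Its agents move concurrently, and an agent may wait at a vertex for any real duration.

Solvability is well understood for point agents. It can be decided in polynomial time on undirected graphs~\cite{KMS84} and is NP-complete on directed graphs~\cite{Nebel24}. For disks that move one at a time, Agafonov and Yakovlev~\cite{AY25} proved NP-hardness. They asked whether the problem is in NP, what happens on special layouts such as plane graphs and grids, and what happens when agents move simultaneously. Zhang, Kamiyama and Yoshiwatari~\cite{ZKY26} then proved PSPACE-completeness, even on plane graphs with horizontal and vertical edges. Their upper bound uses the fact that there are finitely many configurations.

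That argument is not available in continuous time, because a state must record how far each agent has advanced along its edge. Continuous-time conflict-based search~\cite{Andreychuk22} was designed to terminate on solvable instances. Its guarantees were questioned in~\cite{Li25}, and a repaired version is given in~\cite{CRF25}, again with a guarantee for solvable instances only. A planner that also recognizes unsolvable instances has been proposed for a coarser model, in which a move reserves all the cells it sweeps for its whole duration~\cite{LZR26}.

One might expect a complete algorithm to exist at least on the unit grid. Reachability is decidable for timed automata with integer constants~\cite{AD94}. It becomes undecidable with irrational constants~\cite{Miller00,Puri99}, and the edge lengths of a general roadmap supply such constants. On the grid, however, every move takes time one, and an agent can stop or turn back at every lattice point.

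\paragraph{Our Contribution.} We show that no complete algorithm exists even there, and we classify all integer diameters. A \emph{grid graph} is a finite subgraph of the four-connected grid $\Z^2$, and a \emph{grid map} is an induced one. Neither is required to be connected. As in~\cite{AY25,CRF25,ZKY26}, disks may touch.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix a positive integer $D$, and consider continuous-time {\rm LA-MAPF} for disks of diameter $D$ on grid graphs, with the number of agents part of the input.
\begin{enumerate}
\item[(1)] If $D=1$, solvability can be decided in polynomial time.
\item[(2)] If $D\ge2$, solvability is {\rm RE}-complete, and hence undecidable. This remains true when every component of the graph has at most five vertices and holds one agent, and only one agent has a goal different from its start. If $D\ge3$, the graph can also be required to be a grid map.
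\end{enumerate}
\end{theorem}

Since each agent is alone in its component, part (2) also holds for unlabeled agents. It rules out the two usual ways of making a planner complete, namely bounding the horizon and discretizing time.

\begin{corollary}\label{cor:bounds}
Fix an integer diameter $D\ge2$ and a computable function $f$. Some solvable instance on an $n$-vertex grid graph has no conflict-free plan of makespan at most $f(n)$. Likewise, some solvable instance on an $n$-vertex grid graph has no conflict-free plan whose moves all start at multiples of $1/k$, for any positive integer $k\le f(n)$.
\end{corollary}

The roundness of the agents is essential. For axis-parallel squares of integer side, integer starting times suffice on grid graphs, and the problem is in PSPACE (Lemma~\ref{lem:squares}).

Membership in RE follows from the decidability of real arithmetic. For hardness, we simulate two-counter machines with a single irrational number,
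\[
\theta=D-\sqrt{D^2-1}.
\]
If one disk follows another on a neighboring grid line instead of the same line, it can come closer by $\theta$. We build wires in which each agent pushes the next, so that every such sideways offset postpones a deadline by $\theta$. These wires force an unbounded sequence of timed events, and the differences between event times act as real-valued registers.

There are two obstacles. First, agents can wait, so a register can lose value at any step. We therefore give a simulation in which losses never lead to a wrong answer. Second, $\theta$ enters every timing constraint with the same sign, so we cannot even build a step that leaves a register unchanged. We let all registers drift together, and we use algebraic conjugation to keep a negative multiple of the drift in an extra register.

Several ingredients come from earlier work. Orthogonal wires whose separate components interact only through overlapping disks are the basis of~\cite{ZKY26}, and chains of pushing pieces are standard in sliding-block reductions~\cite{HD05}. Crossing two signals through the two coordinates of one object is used for squares in~\cite{Abrahamsen24}. Storing a counter $n$ as $2^{-n}$ is standard for hybrid automata~\cite{HKPV98}, and our capped registers resemble the weak upper bounds of~\cite{BFLMS08}.

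\section{Preliminaries}

Graphs are finite and undirected, and distances are Euclidean. RE is the class of recursively enumerable problems, and completeness refers to computable many-one reductions.

\subsection{Continuous-time LA-MAPF}

The agents are disks of a fixed integer diameter $D$. The position of an agent is the position of its center.

\begin{definition}[Instance]
An instance is a tuple $I=(G,A,C_s,C_g)$. Here $G$ is a graph whose vertices lie in $\Z^2$ and whose edges are segments of length one, $A$ is a finite set of agents, and $C_s,C_g\colon A\to V(G)$ are the start and goal configurations. In both configurations, distinct agents are at distance at least $D$.
\end{definition}

A \emph{move} traverses one edge at unit speed. A \emph{trajectory} is a continuous function from the time axis $\R$ to the plane that makes finitely many moves and otherwise rests at vertices. Moves may start at arbitrary real times, and rests may have length zero. A \emph{plan} gives each agent a trajectory from its start vertex to its goal vertex. It is \emph{conflict-free} if distinct agents are at distance at least $D$ at all times. Its \emph{makespan} is the time from the start of the first move to the end of the last.

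\begin{definition}[Continuous-Time LA-MAPF]
Given an instance, decide whether it is \emph{solvable}, that is, whether it has a conflict-free plan.
\end{definition}

\subsection{The ring $\Z[\theta]$}

For $D\ge2$, put $\alpha=\sqrt{D^2-1}$ and $\theta=D-\alpha$. Both numbers are irrational, and $0<\theta\le2-\sqrt3<1/3$. Let $\ring=\Z+\Z\theta=\Z[\alpha]$. The \emph{conjugate} $z^*$ of $z\in\ring$ is obtained by replacing $\alpha$ with $-\alpha$. Arithmetic and comparisons in $\ring$ are computable.

\begin{lemma}\label{lem:dense}
Let $J$ be a nonempty open interval.
\begin{enumerate}
\item[(1)] For every $H$, each coset of $2\ring$ in $\ring$ has an element $z\in J$ with $z^*\ge H$, and one with $z^*\le-H$.
\item[(2)] Let $u,v>0$ have an irrational ratio, and let $z_0\in J$. Any real $z$ can be brought into $J$ by repeatedly adding $u$ or $-v$, while staying within $\max(u,v)$ of the segment between $z$ and $z_0$.
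\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1)} We may assume that $J$ is bounded. If $z=p+m\theta$, then $z^*=z+2m\alpha$. The numbers $m\theta$ are dense modulo $2$, even if $m$ has a prescribed parity, a prescribed sign and a large absolute value.

\textbf{(2)} Add $u$ when the current value is below $z_0$, and add $-v$ otherwise. The value moves monotonically into $[z_0-v,z_0+u)$. On this interval the rule is an irrational rotation, so its orbit is dense.
\end{proof}

The elements in (1) can be found by exhaustive search.

\subsection{Event systems}

Our reduction passes through the following scheduling problem.

\begin{definition}[Event System]
An \emph{event system} has a finite set $T$ of types, one of which is the \emph{seed}, and finitely many rules of the two kinds below. A \emph{solution} assigns to each type $v$ a bounded set $E_v\subseteq\R$ of \emph{events}, so that the seed has at least one event and all rules hold.
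\begin{itemize}
\item An \emph{exclusion} $(u,v,\gamma)$, where $u\ne v$, requires $|\tau-\tau'|\ge\gamma$ for all $\tau\in E_u$ and $\tau'\in E_v$.
\item A \emph{demand} $(u,S,\rho)$ has a \emph{source} $u$ and a set $S\subseteq T\setminus\{u\}$ of one or two \emph{targets}. It requires that, for every $\tau\in E_u$, some $v\in S$ has an event $\tau'$ with $|\tau-\tau'|\le\rho$.
\end{itemize}
The \emph{skeleton} of the system is what remains when the constants $\gamma$ and $\rho$ are omitted.
\end{definition}

The grid will realize only certain constants and certain solutions. Put $W_0=100D$, and let $P_0\ge100W_0$ and $H$ be integers. The constants are \emph{$(P_0,H)$-admissible} if every demand and every exclusion satisfies, respectively,
\begin{align*}
&\rho\in2\ring, &&0<\rho\le2P_0, &&\rho^*\ge H,\\
&\gamma\in1+\theta+2\ring, &&P_0/2\le\gamma\le2P_0, &&\gamma^*\le-H.
\end{align*}
The conditions on the conjugates express the sign restriction mentioned in the introduction. A solution is \emph{$P_0$-sparse} if any two events are at distance at most $2W_0$ or at least $P_0/2$, and distinct events of the same type are at distance at least $10P_0$. Such a solution is finite.

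\section{Membership in RE and Two Decidable Cases}

\begin{lemma}\label{lem:re}
Continuous-time {\rm LA-MAPF} is in {\rm RE}. Given a bound on the number of moves, it is decidable whether a conflict-free plan within this bound exists.
\end{lemma}

\begin{proof}
Fix a walk from start to goal for each agent. The positions are piecewise linear functions of the current time and the starting times of the moves. The existence of starting times that give a conflict-free plan is therefore a first-order sentence over the real field, which is decidable~\cite{Tarski51}. Enumerating the walks proves both claims.
\end{proof}

\begin{lemma}\label{lem:one}
For $D=1$, solvability can be decided in polynomial time.
\end{lemma}

\begin{proof}
We show that the problem is equivalent to pebble motion, in which one agent at a time moves to a vacant neighboring vertex. Pebble motion is decidable in polynomial time~\cite{KMS84}. A pebble move is conflict-free, since every lattice point other than the ends of a grid edge is at distance at least one from that edge.

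Conversely, take a conflict-free plan and execute its moves one at a time in the order of their starting times. Among simultaneous moves in the same direction, execute those farther ahead first. Suppose that a move starting at time $t$ enters a vertex $v$ that holds another agent in this execution. In the original plan, that agent has reached $v$ by time $t+1$ and leaves at some time $t'\in[t,\infty]$. If $t'>t$, the agents conflict at time $\min(t',t+1)$. If $t'=t$, our order implies that they move in different directions, so they conflict at time $t+1/2$. Hence every move enters a vacant vertex.
\end{proof}

The next lemma is an instance of the digitization method of~\cite{HMP92}.

\begin{lemma}\label{lem:squares}
Suppose that the agents are axis-parallel squares of integer side $D$ instead of disks. Then every solvable instance has a conflict-free plan with integer starting times, and solvability is in {\rm PSPACE}.
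\end{lemma}

\begin{proof}
Round all starting times of a conflict-free plan down. Consecutive moves of an agent still start at least one unit apart. Two squares overlap when both coordinate differences lie in $(-D,D)$. This is an open condition, so it suffices to examine two agents during an interval $(n,n+1)$ of the rounded plan. Just before time $n+1$ in the original plan, each of them is at the same vertex, or inside the same edge, as during this interval.

If at most one agent moves, or they move perpendicularly, then each coordinate difference is the same integer, or lies in the same open unit interval, in both plans. If they move in the same direction, their difference in this direction is an integer in the rounded plan and deviates from it by less than one in the original. If they move in opposite directions, this difference sweeps an interval $(k-1,k+1)$ with $k\in\Z$ in the rounded plan, and it sweeps a neighborhood of $k$ while both are moving in the original. In each case, an overlap in the rounded plan gives an overlap in the original.

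A plan with integer starting times can be guessed one configuration at a time, and Savitch's Theorem~\cite{Savitch70} gives membership in PSPACE.
\end{proof}

\section{RE-Hardness}

Fix an integer $D\ge2$. A \emph{two-counter machine} has a finite list of instructions. Each instruction increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts. Deciding whether such a machine $M$ halts from zero counters is RE-complete~\cite{Minsky67}. We compute an instance $I_M$ such that
\[
M\text{ halts if and only if }I_M\text{ is solvable}.
\]
Sections~\ref{sec:programs} and~\ref{sec:events} turn $M$ into an event system. The remaining subsections build this system on the grid.

\subsection{Register programs}\label{sec:programs}

A \emph{register program} is a finite directed graph with an initial vertex, which has no incoming arc, and a final vertex, which has no outgoing arc. Every non-final vertex has one or two outgoing arcs. There are five real registers $x_1,\dots,x_5$, initially zero, and each arc carries one operation:
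\begin{itemize}
\item $\mathsf{add}(a)$ adds a constant vector $a\in(2\ring)^5$ with entries in $[-8,8]$;
\item $\mathsf{cap}(i)$ replaces $x_i$ by $\min(x_i,0)$;
\item $\mathsf{test}(i)$ changes nothing and requires $x_i\ge0$.
\end{itemize}
A walk from the initial to the final vertex is \emph{valid} if it passes all its tests. It is \emph{strictly valid} if every test sees a positive value and all registers stay in $[-50,50]$.

\begin{lemma}\label{lem:program}
From $M$ we can compute a register program with the following properties. If $M$ halts, there is a strictly valid walk. If there is a valid walk, then $M$ halts.
\end{lemma}

\begin{proof}
For $c\in\{1/2,1,2\}$, a \emph{transfer from $x_i$ to $x_j$ at rate $c$} begins with $\mathsf{cap}(j)$. It then adds $(-4,4c)$ or $(4\theta,-4c\theta)$ to $(x_i,x_j)$ any number of times, and ends with $\mathsf{test}(i)$. Let $\xi$ be the old value of $x_i$. The additions preserve $cx_i+x_j$, so passing the test implies $x_j\le c\xi$. Conversely, suppose that $x_j\ge0$ beforehand. By Lemma~\ref{lem:dense}(2), for any $\varepsilon>0$ we can bring $x_i$ into $(0,\varepsilon)$, and then $c\xi-2\varepsilon<x_j<c\xi$. If $|\xi|\le9$ and $\varepsilon<1$, both registers stay in $[-50,50]$.

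To \emph{scale} $x_i$ by $c$, transfer from $x_i$ to $x_5$ at rate $c$, and then back at rate one.

The program follows the instructions of $M$. Counter $j\in\{1,2\}$, with value $n_j$, is represented by $x_j$ and $x_{j+2}$. The first arc adds $(8,8,-8,-8,0)$. An increment scales both registers by $1/2$. The zero branch tests $x_j\ge6$, by subtracting $6$, testing, and adding $6$. The nonzero branch tests $x_{j+2}\ge-6$ in the same way and then scales both registers by $2$. Halting leads to the final vertex. Arcs with $\mathsf{add}(0)$ reduce the out-degree to two.

Along a valid walk, induction gives
\[
x_j\le8\cdot2^{-n_j},\qquad x_{j+2}\le-8\cdot2^{-n_j}
\]
after each simulated instruction. Thus the zero branch can be passed only if $n_j=0$, and the nonzero branch only if $n_j\ge1$. The walk follows the computation of $M$, which therefore halts.

If $M$ halts, follow its computation and use the same small $\varepsilon$ in every transfer. The receiving register of each transfer lies in $[0,\varepsilon)$ beforehand. There are finitely many transfers, so for small enough $\varepsilon$ both displayed bounds are always attained up to an error below one. This walk is strictly valid.
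\end{proof}

\subsection{From programs to event systems}\label{sec:events}

\begin{lemma}\label{lem:events}
From $M$ we can compute a skeleton with the following property. Given any integers $P_0\ge100W_0$ and $H$, we can compute $(P_0,H)$-admissible constants for it such that
\begin{enumerate}
\item[(1)] if the event system has a solution, then $M$ halts;
\item[(2)] if $M$ halts, then the event system has a $P_0$-sparse solution.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The skeleton.} Take the program of Lemma~\ref{lem:program}. Replace each arc $e=(p,p')$ by a path $p\to h_e\to o_e\to p'$, and attach two \emph{idle cycles}
\[
h_e\to h'_e\to h_e,\qquad h_e\to h'_e\to h''_e\to h_e,
\]
which share their first arc. Take 20 copies of the vertex set, indexed modulo 20, and let every arc lead from each copy to the next. We call the resulting vertices \emph{states} and omit the index of the copy from the notation. There are no parallel arcs, and every non-final state has one or two successors. Let $q_0$ be the initial vertex of copy zero.

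The types are the pairs $(q,i)$, where $q$ is a state and $0\le i\le7$. The seed is $(q_0,0)$. The rules are as follows, with constants to be defined below.
\begin{enumerate}
\item[(R1)] For each non-final $q$, the type $(q,0)$ demands, within $P$, one of the types $(q',0)$ with $q'$ a successor of $q$.
\item[(R2)] For each $q$ and $1\le i\le7$, the type $(q,0)$ demands $(q,i)$ within $W$.
\item[(R3)] For each arc $q\to q'$ and $1\le i\le7$, there is an exclusion between $(q,i)$ and $(q',i)$ with constant $P-\beta_i(q,q')-\omega_i(q')+\omega_i(q)$.
\item[(R4)] For each path $q\to q'\to q''$, there is an exclusion between $(q,0)$ and $(q'',0)$ with constant $\gamma_0$.
\end{enumerate}

\emph{The constants.} By Lemma~\ref{lem:dense}(1), choose admissible values $W\in(W_0-1,W_0)$ and $P,\gamma_0\in(P_0,P_0+1)$. The \emph{offset} $\omega(q)\in\{-W,0,W\}^7$ is zero except for the following entries. At $q_0$, all entries are $W$. If $e$ carries $\mathsf{test}(i)$, then $\omega_i(o_e)=\omega_7(o_e)=-W$. If $e$ carries $\mathsf{cap}(i)$, then $\omega_i(o_e)=W$ and $\omega_6(o_e)=-W$.

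Take $s\in(0,1)$ and $\tilde s\in(-3,-2)$ in $1+\theta+2\ring$, both with large positive conjugates. The arcs $h''_e\to h_e$ have \emph{drift} $\tilde s$, and all other arcs have drift $s$. Put $\lambda=1+2\alpha$. For an arc of drift $\sigma$, define
\[
\beta=(a_1+\sigma,\dots,a_5+\sigma,\ \sigma,\ -\lambda\sigma),
\]
where $a$ is the vector of $e$ if the arc is $h_e\to o_e$ and $e$ carries $\mathsf{add}(a)$, and $a=0$ otherwise.

Every entry of $\beta$ lies in $1+\theta+2\ring$ and has absolute value at most $W$. Hence the constants in (R3) lie in the required coset and differ from $P$ by at most $3W$. Although $-\lambda$ is negative, its conjugate $2\alpha-1$ is positive. So the conjugates of \emph{all seven} entries of $\beta$ tend to infinity with $\sigma^*$, and we can choose $s$ and $\tilde s$ so that (R3) is admissible.

The idle cycles have total drifts $2s\in(0,2)$ and $2s+\tilde s\in(-3,0)$. Their ratio is negative and has a positive conjugate, so it is irrational.

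\textbf{(1)} Take a solution. Starting from a seed event, (R1) gives a walk $q_0,q_1,\dots$ and events $\tau_n$ of type $(q_n,0)$. We continue as long as the state is not final. By (R2), there are events $\tau_{n,i}$ of type $(q_n,i)$ with $z^n_i:=\tau_n-\tau_{n,i}\in[-W,W]$. Rules (R1) and (R3) give
\[
P-5W\le|\tau_{n+1}-\tau_n|\le P.
\]
A change of direction would give $|\tau_{n+2}-\tau_n|\le5W$, contrary to (R4). After reflecting time if necessary, the sequence $\tau_n$ increases, and so does each sequence $\tau_{n,i}$. Since the events are bounded, the walk ends in a final state.

Put $y^n=z^n-\omega(q_n)$. Subtracting the lower bound (R3) on $\tau_{n+1,i}-\tau_{n,i}$ from the upper bound (R1) on $\tau_{n+1}-\tau_n$ gives
\begin{equation}\label{eq:step}
y^{n+1}\le y^n+\beta(q_n,q_{n+1}).
\end{equation}
An offset $W$ forces the corresponding entry of $y^n$ to be at most zero, and an offset $-W$ forces it to be at least zero. In particular, $y^0\le0$. Let $d$ be the total drift so far. Then $y_6\le d$ and $y_7\le-\lambda d$ at every step.

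Ignoring the idle cycles gives a walk of the program. Let $x$ be its register vector, where the operation of $e$ is applied on reaching $o_e$. We claim that $y_i-d\le x_i$ for $i\le5$. Inequality~\eqref{eq:step} preserves this, except possibly at a cap. At $\mathsf{cap}(i)$ we have $y_i\le0$ and $d\ge y_6\ge0$, so $y_i-d\le0$, and the claim is preserved there too. At $\mathsf{test}(i)$ we have $y_i\ge0$ and $-\lambda d\ge y_7\ge0$, so $x_i\ge y_i-d\ge0$. The walk is valid, and $M$ halts.

\textbf{(2)} Take a strictly valid walk, and choose $\varepsilon\in(0,1)$ such that every test sees a value above $2\varepsilon$. Follow this walk through the states. By Lemma~\ref{lem:dense}(2), we can use the idle cycles at each $h_e$ so that, on reaching $o_e$, the total drift $d$ lies in $(-\varepsilon,0)$ if $e$ is a test and in $(0,\varepsilon)$ otherwise. We have $|d|\le3$ on entering $h_e$ from $p$, and $|d|\le8$ throughout.

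Let $y^0=0$ and take equality in~\eqref{eq:step}, except that at $\mathsf{cap}(i)$ we then replace $y_i$ by $\min(y_i,0)$. By induction,
\[
y_6=d,\qquad y_7=-\lambda d,\qquad x_i-\varepsilon\le y_i-d\le x_i\quad(i\le5).
\]
All entries have absolute value at most $W$. An entry with offset $W$ is at most zero, and an entry with offset $-W$ is at least zero. Hence $z^n=y^n+\omega(q_n)$ lies in $[-W,W]^7$.

Put an event of type $(q_n,0)$ at $nP$, and one of type $(q_n,i)$ at $nP-z^n_i$. Rules (R1) and (R2) hold. Two events related by (R3) have indices that differ by one modulo 20. If they are consecutive, the rule follows from~\eqref{eq:step}. Otherwise they are at least $19P-2W$ apart. Two events related by (R4) are at least $2P$ apart. Finally, events with the same index are within $2W$ of each other, events with different indices are at least $P-2W$ apart, and distinct events of one type are at least $20P-2W$ apart. So the solution is $P_0$-sparse.
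\end{proof}

\subsection{Signals and constraint transmission}

A \emph{signal} is a continuous function $a\colon\R\to[0,1]$ that makes finitely many complete passages between $0$ and $1$ at unit speed, and otherwise equals $0$ or $1$. A \emph{pulse} of $a$ is a maximal interval on which $a=1$. It may be a single point, and it may be unbounded. For a real number $g$, called the \emph{gain}, we write $a\push{g}b$ if for every pulse $[s,t]$ of $a$ there is a pulse $[s',t']$ of $b$ with
\[
s'\le s-g,\qquad t'\ge t+g.
\]
Gains add: $a\push{g}b$ and $b\push{g'}c$ imply $a\push{g+g'}c$, whatever the signs of $g$ and $g'$.

The maximal intervals on which $b>0$ are the intervals $(s'-1,t'+1)$, where $[s',t']$ is a pulse. So for $g>-1$,
\begin{equation}\label{eq:sep}
a\push{g}b\quad\Longleftrightarrow\quad |t-t'|\ge1+g\ \text{ whenever }a(t)=1\text{ and }b(t')=0.
\end{equation}
For such $g$, the relation $a\push{g}b$ is therefore equivalent to $1-b\push{g}1-a$. For $-1<g\le0$, it also implies
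\begin{equation}\label{eq:point}
a(t)\le b(t)-g\quad\text{for all }t.
\end{equation}
This is trivial if $a(t)=0$ or $b(t)=1$. Otherwise, $a$ equals one within time $1-a(t)$ of $t$, and $b$ equals zero within time $b(t)$ of $t$, so~\eqref{eq:sep} applies.

The following lemma describes exactly how two neighboring agents interact. We also use it after rotations and reflections of the grid.

\begin{lemma}[Constraint Transmission]\label{lem:contact}
Let two agents move on grid graphs $X\subseteq\{x\le0\}$ and $Y\subseteq\{x\ge D-1\}$, such that the heights of any point of $X$ and any point of $Y$ differ by at most one. Let $h\in\{0,1\}$. Suppose that the heights differ by exactly $h$ for every horizontal edge of $X$ ending on $x=0$ and every horizontal edge of $Y$ ending on $x=D-1$. If $x_X$ and $x_Y$ are the abscissas of the agents, define the signals
\[
a=\max(0,1+x_X),\qquad b=\min(1,x_Y-D+1).
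\]
Then the agents never conflict if and only if $a\push{-h\theta}b$.
\end{lemma}

\begin{proof}
The horizontal distance is at least $D-a+b$, with equality if $a>0$ and $b<1$.

Suppose that the relation fails. By~\eqref{eq:sep}, the least distance $\sigma$ between a time with $a=1$ and a time with $b=0$ is less than $1-h\theta$. If $\sigma=0$, the squared distance of the agents is at some time at most $(D-1)^2+1<D^2$. Otherwise, consider the moment halfway between two such times at distance $\sigma$. Both agents are on horizontal edges, with $a=1-\sigma/2$ and $b=\sigma/2$. Their squared distance is
\[
(D-1+\sigma)^2+h^2<(D-h\theta)^2+h^2=D^2.
\]

Now suppose that the relation holds, and fix a time $t$. If $a\le b$, there is no conflict. Otherwise,~\eqref{eq:point} gives $h=1$ and $a-b\le\theta$. If $a<1$ and $b>0$, both agents are on the specified edges, and their squared distance is at least $\alpha^2+1=D^2$.

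The remaining cases $a=1$ and $b=0$ are symmetric. Let $a=1$ and $b=1-\theta+u$, where $0\le u<\theta$. The signal $b$ equals zero at a time $1-\theta+u$ away from $t$. By~\eqref{eq:sep}, the first agent enters or leaves the line $x=0$ within time $u$ of $t$, and it does so along one of the specified edges. The heights at time $t$ thus differ by at least $1-u$. Since $\alpha\ge1$, the squared distance is at least $(\alpha+u)^2+(1-u)^2\ge D^2$.
\end{proof}

\subsection{Gadgets and wires}

For integers $i$ and $j$, the \emph{site} $(i,j)$ is the unit square with lower left corner $(Di,Dj)$. We describe its contents in local coordinates $(x,y)$. The \emph{east, west, north} and \emph{south signals} of an agent in a site are $x$, $1-x$, $y$ and $1-y$. Every component of our graph holds one agent and is one of the following gadgets (Figure~\ref{fig:gadgets}).

\begin{itemize}
\item A \textbf{piston} is one side of a site.
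\item A \textbf{corner} from a direction $\delta$ to a perpendicular direction $\delta'$ is the boundary of a site with one vertex deleted, namely the vertex where the $\delta$-signal $a$ is $1$ and the $\delta'$-signal $b$ is $0$. Two signals describe a trajectory on it if and only if $a\push{1}b$. The same gadget is the corner from $-\delta'$ to $-\delta$.
\item A \textbf{crossing} is the whole boundary of a site.
\item A \textbf{fork} is the path $(0,0),(0,1),(1,1),(2,1),(2,0)$. Its south signal is $1-y$, its west signal is $\max(0,1-x)$, and its east signal is $\max(0,x-1)$. If the south signal is $1$ at time $\tau$, then the west or the east signal is $1$ throughout $[\tau-1,\tau+1]$. A \emph{one-armed} fork consists of the first three vertices only.
\item The \textbf{trigger} is the path $(0,1),(0,0),(1,0),(2,0),(2,1)$. Its south signal is $1-y$.
\end{itemize}

\begin{figure}[htbp]
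\centering
\begin{tikzpicture}[scale=0.42, thick, mark size=4.5pt, every node/.style={font=\small}]
\begin{scope}
\draw plot[mark=*] coordinates {(0,0) (0,1) (1,1)};
\draw plot[mark=*] coordinates {(-3,0) (-2,0)};
\draw plot[mark=*] coordinates {(0,3) (0,4)};
\node at (-1,-4.4) {(a)};
\end{scope}
\begin{scope}[shift={(9,0)}]
\draw plot[mark=*] coordinates {(0,0) (0,1) (1,1) (1,0) (0,0)};
\draw plot[mark=*] coordinates {(-3,0) (-2,0)};
\draw plot[mark=*] coordinates {(3,1) (4,1)};
\draw plot[mark=*] coordinates {(0,3) (0,4)};
\draw plot[mark=*] coordinates {(1,-3) (1,-2)};
\node at (0.5,-4.4) {(b)};
\end{scope}
\begin{scope}[shift={(21,0)}]
\draw plot[mark=*] coordinates {(0,0) (0,1) (1,1) (2,1) (2,0)};
\draw plot[mark=*] coordinates {(-3,1) (-2,1)};
\draw plot[mark=*] coordinates {(4,1) (5,1)};
\draw plot[mark=*] coordinates {(1,3) (1,4)};
\node at (1,-4.4) {(c)};
\end{scope}
\end{tikzpicture}
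\caption{Gadgets with their neighboring pistons, for $D=3$. \textbf{(a)} A corner from east to north. \textbf{(b)} A crossing. \textbf{(c)} A fork. Each component holds one disk of diameter $D$.}
\label{fig:gadgets}
\end{figure}

A \emph{wire} is an orthogonal path of sites. It has a corner at each turn and a crossing wherever another wire crosses it. At a \emph{branch}, where a side wire leaves a directed straight wire, we put the corner from the direction of the straight wire to that of the side wire. All other sites hold pistons parallel to the wire.

Next to a corner or a crossing, the pistons form a pinwheel: the western one is at $y=0$, the southern at $x=1$, the eastern at $y=1$, and the northern at $x=0$. Next to a fork, the northern piston is at $x=1$, and the western and eastern pistons are at $y=1$. The piston below the trigger is at $x=1$.

A fork sticks out of its site by one unit. To compensate, the wire leaving it eastward makes its first turn to the north. We shift this wire one unit to the right, up to and including the piston just after that turn. The shift moves this last piston from $x=0$ to $x=1$, so it is again a side of an ordinary site.

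We keep turns, branches and crossings at least ten sites apart, and likewise wires that do not meet. Then gadgets that are not consecutive on a wire cannot conflict. Either their sites differ by at least two in some coordinate, which gives distance at least $2D-2\ge D$, or they are pistons next to the same corner, crossing or fork. In the latter case, the prescribed positions differ by at least $D$ in one coordinate.

Lemma~\ref{lem:contact} applies to any two consecutive gadgets, unless one is a crossing. A contact with $h=1$ is called a \emph{jog}. A crossing acts as one jog on each of its wires, in the following sense.

\begin{lemma}\label{lem:cross}
Let $a,b$ be the east signals of the pistons west and east of a crossing, and let $a',b'$ be the north signals of the pistons south and north of it.
\begin{enumerate}
\item[(1)] In a conflict-free plan, $a\push{-\theta}b$ and $a'\push{-\theta}b'$.
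\item[(2)] Suppose that these relations hold. Suppose also that there are finitely many disjoint closed time intervals, each assigned to one of the two pairs, such that the signals of each pair are equal and at rest outside its intervals. Then the agent on the crossing has a trajectory that conflicts with none of the four pistons.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1)} The function $\varphi(y)=D-\sqrt{D^2-y^2}$ is convex, so $\varphi(y)\le\theta y$ on $[0,1]$. If the agent on the crossing is at $(x,y)$, then $a-x\le\varphi(y)$ and $x-b\le\varphi(1-y)$. Hence $a\le b+\theta$. Whenever $a=1$, we thus have $b\ge1-\theta$, and~\eqref{eq:sep} gives the first relation. The second is symmetric.

\textbf{(2)} Outside all intervals, put $(x,y)=(a,a')$. During an interval of the horizontal pair, keep $y$ fixed, and let $x=a$ if $y=0$ and $x=b$ if $y=1$. Three of the pistons then differ from the agent by exactly $D$ in one coordinate. By~\eqref{eq:point}, the fourth differs by at least $\alpha$ horizontally, and it differs by one vertically. The intervals of the vertical pair are handled symmetrically.
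\end{proof}

A \emph{route} is a directed path along the wires that turns only as the corners allow. It determines a sequence of signals. Each gadget other than a crossing contributes its signal in the direction of travel, and a corner at which the route turns contributes two. By the preceding lemmas, consecutive signals of a conflict-free plan are related with gain $1$, $0$ or $-\theta$. Define the \emph{gain of the route} as
\[
(\text{number of turns})-\theta\cdot(\text{number of jogs}),
\]
where crossings count as jogs. If a route from $a$ to $b$ has gain $g$, then $a\push{g}b$ in every conflict-free plan.

\subsection{Orthogonal layout}

Fix the skeleton given by Lemma~\ref{lem:events}. For each type $v$, place a horizontal piston at $y=0$ in some site. We call it the \emph{node} of $v$ and denote its east signal by $v$ as well. For each rule, reserve a rectangular \emph{box}.

\begin{itemize}
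\item The box of an exclusion between $u$ and $v$ contains one wire, which joins a terminal for $u$ to a terminal for $v$.
\item The box of a demand contains a fork, which is one-armed if there is only one target. A wire from a terminal for the source enters the fork from the north. From each arm, a wire leads to a terminal for one target.
\item One more box is built like that of a demand whose only target is the seed. Its incoming wire comes straight down from the trigger, and we give this wire a number of jogs that makes its gain lie in $[-2,-1]$. This is possible because jogs can be added in pairs and $2\theta<1$.
\end{itemize}

There are no branches or crossings inside the boxes. Each wire in a box, other than the wire from the trigger, is given at least one turn in an unshifted site.

We connect the node of $v$ to its terminals by two trees of wires, with branches directed away from the node. The \emph{west tree} leaves the node westward and reaches the terminals where $v$ is a target. The \emph{east tree} leaves it eastward and reaches the other terminals of $v$. These trees can be drawn without crossing themselves or each other. Indeed, $v$ has at most one terminal on each box, so the boxes, the nodes and the wires of $v$ drawn so far never separate the plane, and the terminals can be connected one at a time. We draw the trees of different types in general position, so that they meet only in crossings, and enlarge the drawing to obtain the required spacing. Apart from the wire from the trigger, each straight run of pistons gets at most one jog, as needed to match the pistons prescribed at its ends.

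There are three kinds of \emph{main routes}. An \emph{exclusion route} leads from the signal $u$ through the box of an exclusion to the signal $1-v$. An \emph{incoming route} leads from the source $u$ of a demand to the south signal of its fork. An \emph{outgoing route} leads from the west or east signal of a fork to a target $v$.

\begin{lemma}\label{lem:parity}
The gain of an exclusion route lies in $\theta+2\ring$, that of an incoming route in $1+2\ring$, and that of an outgoing route in $2\ring$.
\end{lemma}

\begin{proof}
The number of turns is odd for an incoming route, which starts horizontally and ends vertically. It is even for the other two kinds.

Each signal on a route changes along one edge, and this edge is the left or the right side of its site, seen in the direction of travel. Both edges of a corner lie on the inner side of the turn. The side therefore changes exactly at the jogs, and once more at the end of the shifted wire east of a fork.

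A node is on the right for eastward travel and on the left for westward travel. So an exclusion route has an odd number of jogs. An incoming route starts on the right, is on the left at the piston above the fork, and ends with one more jog. A route from the western arm starts and ends on the right. A route from the eastern arm starts on the left, changes side once without a jog, and ends on the right. In these last three cases, the number of jogs is even.
\end{proof}

\subsection{Tuning the gains}

Let $B$ be four plus the total number of corners, jogs and crossings in the layout. Enlarging the drawing only inserts aligned pistons, so it changes neither $B$ nor any gain. We may thus assume that the boxes have as much room as we need.

We adjust a main route by inserting two kinds of \emph{blocks} in its box. A \emph{step} is an additional pair of turns, obtained by refining a turn in an unshifted site into a staircase. By the pinwheel rule, a wire enters each corner on the right and leaves it on the left. Each additional turn therefore brings one jog at the corner and one on a new straight run, and a step adds $2-4\theta$ to the gain. A \emph{dent} moves one piston of a straight run to the opposite side of its site, which adds $-2\theta$.

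Suppose that we want to change a gain from $g_0$ to $g$, where $\Delta=g-g_0\in2\ring$. Write $\Delta=2c-2k\theta$ with $c,k\in\Z$. Then
\[
\Delta^*=\Delta-4k\alpha,\qquad c=k\theta+\Delta/2.
\]
Given a bound on $|g|$, we can compute a threshold such that $0\le c\le k/2$ whenever $g^*$ is below it. In that case, $c$ steps and $k-2c$ dents give exactly the gain $g$.

Number the types $1,\dots,|T|$, and put
\[
K=2W_0+2B+4,\qquad P_0=100\,|T|\,K.
\]
For the $j$th type $v$, use Lemma~\ref{lem:dense}(1) to choose $\mu_v\in(jK,jK+1)$ in $1+2\ring$, with a conjugate so negative that every outgoing route to $v$ can be tuned to $\mu_v-1$. Then choose $H$ so large that, for all $(P_0,H)$-admissible constants, the main routes can be tuned as follows:
\begin{equation}\label{eq:gains}
\begin{array}{ll}
\text{route of an exclusion }(u,v,\gamma): & g=\gamma-\mu_u-\mu_v-1,\\
\text{incoming route of a demand }(u,S,\rho): & g=-\rho-\mu_u,\\
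\text{outgoing route to }v: & g=\mu_v-1.
\end{array}
\end{equation}
Such an $H$ can be computed, because these values lie in the cosets of Lemma~\ref{lem:parity}, satisfy $|g|\le3P_0$, and in the first two rows have conjugates that tend to $-\infty$ as $H$ grows. We now obtain the constants from Lemma~\ref{lem:events} and tune the routes accordingly. The order of choices is not circular, since the skeleton and the layout do not depend on $P_0$ or $H$.

It remains to order the blocks. Read exclusion and outgoing routes forward, and incoming routes backward from the fork. Insert a step if the blocks inserted so far have total gain below $\Delta$, and a dent if their total is above $\Delta$. The required block is always available, since all blocks together have gain $\Delta$. As $\theta$ is irrational, the total equals $\Delta$ only when no block is left. On an incoming route, we put the initial sequence of dents on the straight run directly above the fork.

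For a signal $a$ inside a box, define its \emph{width} by
\[
w(a)=\begin{cases}
\mu_u+(\text{gain from }u\text{ to }a)&\text{on an exclusion route starting at }u,\\
-(\text{gain from }a\text{ to the fork})&\text{on an incoming route or the wire from the trigger},\\
1+(\text{gain from the fork to }a)&\text{on an outgoing route}.
\end{cases}
\]

\begin{lemma}\label{lem:width}
Every such signal satisfies $0\le w(a)\le5P_0/2$.
\end{lemma}

\begin{proof}
On the wire from the trigger, $0\le w\le2$. On a main route, $|g|\ge K-1$, so $\Delta$ has the sign of $g$ and $|\Delta|\ge B+3$. The total of the blocks moves monotonically until it passes $\Delta$, and afterwards stays within two of $\Delta$. The gain accumulated at any signal differs from the total of the completed blocks by at most $B$. Hence $w\le|g|+2B+2+\max_v\mu_v\le5P_0/2$.

On an exclusion route, $w\ge\mu_u-B>0$. On an incoming route, the run above the fork has no turns, so $w\ge0$ there. Beyond that run, $w\ge|\Delta|-2-B>0$. On an outgoing route, $w$ starts at one. Before the first dent, there are at most three jogs before the first turn and between consecutive turns, so $w>0$ because $3\theta<1$. From the first dent on, $w\ge\Delta-2-B>0$.
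\end{proof}

\subsection{Start and goal configurations}

Direct each east tree away from its node, each west tree toward its node, and the wires in the boxes along their routes. We call the signals in these directions \emph{forward}. They include the signals $v$ of the nodes.

\paragraph{Start.} In $C_s$, all forward signals are zero. The agent of each fork is at $(1,1)$, and the agent of the trigger is at $(0,1)$. The agent of each crossing has the $x$-coordinate of its horizontal neighbors and the $y$-coordinate of its vertical neighbors, in local coordinates.

\paragraph{Goal.} In $C_g$, the agent of the trigger is at $(2,1)$. All other agents are as in $C_s$.

\medskip
A signal that is constantly zero has no pulse, so Lemmas~\ref{lem:contact} and~\ref{lem:cross} show that both configurations are free of overlaps. This defines $I_M$, and every step of the construction is computable. Each gadget has at most five vertices and is an induced subgraph of the grid. Distinct gadgets are at distance at least $D-1$, so the graph is a grid map when $D\ge3$.

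\subsection{Correctness}

\begin{lemma}\label{lem:sound}
If $I_M$ has a conflict-free plan, then the event system has a solution.
\end{lemma}

\begin{proof}
Let $E_v$ be the set of times $\tau$ such that the signal $v$ equals one throughout $[\tau-\mu_v,\tau+\mu_v]$. This set is bounded, since $v=0$ at the start and at the goal.

Consider an exclusion $(u,v,\gamma)$. By~\eqref{eq:gains} and~\eqref{eq:sep}, a time with $u=1$ and a time with $v=1$ differ by at least $\gamma-\mu_u-\mu_v>0$. Hence events of $u$ and $v$ differ by at least $\gamma$.

Consider a demand $(u,S,\rho)$ and an event $\tau\in E_u$. The incoming route has gain $-\rho-\mu_u$. So the south signal of the fork has a pulse $[s',t']$ with $s'\le\tau+\rho$ and $t'\ge\tau-\rho$. This pulse contains a time $\tau'$ with $|\tau-\tau'|\le\rho$. The west or the east signal of the fork equals one throughout $[\tau'-1,\tau'+1]$. The corresponding outgoing route leads to some $v\in S$ and has gain $\mu_v-1$, so $\tau'\in E_v$.

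Finally, the agent of the trigger has to traverse its whole path, so its south signal has a pulse. The south signal of the fork below it then has a pulse too. By the preceding argument, the seed has an event.
\end{proof}

\begin{lemma}\label{lem:complete}
If the event system has a $P_0$-sparse solution, then $I_M$ has a conflict-free plan.
\end{lemma}

\begin{proof}
Write $[\tau\pm w]$ for $[\tau-w,\tau+w]$. We specify the pulses of all forward signals.
\begin{itemize}
\item \textbf{Trees.} For each $\tau\in E_v$, the node of $v$ has the pulse $[\tau\pm\mu_v]$. A signal of the east tree has the pulse $[\tau\pm(\mu_v+g)]$, where $g$ is the gain from the node to the signal. A signal of the west tree has the pulse $[\tau\pm(\mu_v-g)]$, where $g$ is the gain from the signal to the node. In both cases, $|g|\le B$.
\item \textbf{Exclusions.} Each signal $a$ in the box of $(u,v,\gamma)$ has the pulses $[\tau\pm w(a)]$ for $\tau\in E_u$.
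\item \textbf{Demands.} For each demand $(u,S,\rho)$ and each $\tau\in E_u$, choose $v\in S$ and $\tau'\in E_v$ with $|\tau-\tau'|\le\rho$. Each signal $a$ in the box that lies on the incoming route, or on the outgoing route to $v$, has the pulse $[\tau'\pm w(a)]$. Thus the agent of the fork walks from $(1,1)$ to the end of the chosen arm, arrives at time $\tau'$, and returns at once.
\item \textbf{Trigger.} Choose one seed event $\tau'$. The agent of the trigger traverses its path during $[\tau'\pm2]$, so its south signal has the pulse $[\tau'\pm1]$. Every other signal $a$ in this box has the pulse $[\tau'\pm w(a)]$.
\end{itemize}
By sparseness and $\rho\le2P_0$, the centers of two pulses of one signal are at least $6P_0$ apart. By Lemma~\ref{lem:width} and the choice of $\mu_v$, all pulses have nonnegative length and are separated by gaps longer than two. They therefore define signals.

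We check the relation between each two consecutive signals. Within a tree or a box, the half-lengths of corresponding pulses differ by exactly the gain between the signals, so the relation holds. The only exception is at the trigger, whose pulse may be shorter than its width, which is at least one, allows. A shorter pulse preserves the relation. By~\eqref{eq:gains}, the half-lengths also match where an exclusion route enters its box and where an outgoing route enters a west tree. Two kinds of terminals remain.

Where an incoming route enters its box, let $g$ be the gain from the source $u$ to the first signal $a$ in the box. The relation requires a pulse of $a$ that contains $[\tau\pm(\mu_u+g)]$. By~\eqref{eq:gains}, we have $w(a)=\rho+\mu_u+g$, so $[\tau'\pm w(a)]$ is such a pulse.

Where the route of an exclusion $(u,v,\gamma)$ leaves its box, its last signal meets a forward signal of the east tree of $v$ head-on. Let $g_1$ be the gain from $u$ to the former, $g_2$ the gain from $v$ to the latter, and $g_3\in\{0,-\theta\}$ the gain of the contact. Their pulses are separated by at least
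\[
\gamma-(\mu_u+g_1)-(\mu_v+g_2)=1+g_3,
\]
which is what~\eqref{eq:sep} requires.

It follows that the signals describe trajectories on the corners. By Lemma~\ref{lem:contact}, no two consecutive gadgets conflict, unless one is a crossing.

At a crossing, the wires belong to trees of two different types $u$ and $v$. The two neighboring signals of the tree of $v$ are equal and at rest outside the intervals of radius $B+1$ around the times $\tau-\mu_v$ and $\tau+\mu_v$, for $\tau\in E_v$. The same holds for $u$. If events of $u$ and $v$ are within $2W_0$ of each other, the centers of their intervals differ by at least $K-1-2W_0=2B+3$. Otherwise, the centers differ by at least $P_0/2-2(|T|K+1)>2B+3$. So the intervals are disjoint, and Lemma~\ref{lem:cross}(2) provides the trajectory of the crossing.

No other gadgets can conflict. There are finitely many pulses, so we have a conflict-free plan from $C_s$ to $C_g$.
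\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) is Lemma~\ref{lem:one}. For part (2), if $M$ halts, then Lemmas~\ref{lem:events}(2) and~\ref{lem:complete} show that $I_M$ is solvable. If $I_M$ is solvable, then Lemmas~\ref{lem:sound} and~\ref{lem:events}(1) show that $M$ halts. The instance $I_M$ satisfies the stated restrictions, and Lemma~\ref{lem:re} gives membership in RE.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
In a plan of makespan at most $f(n)$, each agent makes at most $f(n)$ moves. The existence of such a conflict-free plan is decidable by the argument of Lemma~\ref{lem:re}. If all moves start at multiples of $1/k$, the positions and directions of the agents at these times range over a finite set, and conflicts during one time step can be checked exactly. The existence of such a plan is therefore decidable for each $k$. If either statement of the corollary failed, solvability would be decidable.
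\end{proof}

\section{Conclusion}

For disks of any fixed integer diameter $D\ge2$, continuous-time LA-MAPF is RE-complete on grid graphs, and on grid maps when $D\ge3$. The same instances can be decided in polynomial space if the agents move one at a time. The reduction uses only unit moves, and its one irrational constant comes from the contact between two disks on neighboring grid lines.

Our construction uses disconnected graphs, an unbounded number of agents, and disks that touch. It does not settle the grid problem for connected maps, for a fixed number of agents, or when touching counts as a conflict. Non-integer diameters, and induced subgraphs with $D=2$, are also left open.

\end{document}
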